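# On the Optimality of the Laplace Approximation and Adaptive Quadrature for Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace approximation to a normalizing constant has relative error $O_p(n^{-1})$. We ask how much *any* method can gain from $N$ further evaluations of the likelihood. In dimension $k$ the rate cannot be improved while $N\le\binom{k+2}{3}$, and one more evaluation gives $n^{-2}$. In dimension one the optimal rate is $n^{-N}$ for odd $N$ and $n^{-N-1/2}$ for even $N\ge2$, about three times the exponent guaranteed by adaptive Gauss–Hermite quadrature. For each fixed $r$, improving on $n^{-r}$ takes $\{1+O(1/k)\}k^{r+2}/(r+2)!$ evaluations.

## 1 Introduction

### 1.1 The Laplace Approximation and Its Refinements

Posterior distributions and marginal likelihoods are often normalized by Laplace's method (Tierney and Kadane, 1986). With $n$ observations its relative error is $O_p(n^{-1})$ (Kass et al., 1990). Bilodeau, Tang and Stringer (2023) showed through three elementary models that this analysis of the method is tight.

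Their result concerns one formula. A user who needs more accuracy will evaluate the likelihood at a few more points, each at the cost of a pass through the data. The usual choice is adaptive Gauss–Hermite quadrature (AGHQ; Naylor and Smith, 1982; Liu and Pierce, 1994). With $q$ points per dimension its error is $O_p(n^{-\lfloor (q+2)/3\rfloor})$ (Jin and Andersson, 2020; Bilodeau, Stringer and Tang, 2024). Other refinements use higher derivatives (Shun and McCullagh, 1995; Katsevich and Katsevich, 2026) or auxiliary integrations (Ruli et al., 2016). These results leave open whether a different use of the same evaluations would converge faster.

### 1.2 Lower Bounds for Deterministic Integrals

Inglot and Majerski (2014) bound the error of Laplace's formula from below for a fixed exponent. Kazashi et al. (2023) show that Gauss–Hermite quadrature is suboptimal in Sobolev spaces as the number of nodes grows. Lower bounds over all algorithms for normalizing constants are known for log-concave densities (Ge et al., 2020) and for kernel classes (Cai and Scarlett, 2024). Those bounds also concern a growing budget. We know of no optimality result for the regime in which Laplace's method and AGHQ are usually analyzed, where the budget is fixed and $n\to\infty$.

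### 1.3 Contribution: Optimal Rates over All Methods

We prove stochastic lower bounds for every method that uses the mode, the Hessian and $N$ further evaluations, including nonlinear, sequential and randomized methods. The bounds already hold in well-specified Poisson regression. We match them with methods that work under the standard regularity conditions. This determines:

1. the exact number of evaluations needed to improve on the Laplace rate, in every dimension (Theorem 3.2);
2. the exact optimal rate for every budget in one dimension (Theorem 3.3);
3. the cost of every higher rate, up to a factor that tends to one with the dimension (Theorem 3.6).

In one dimension, the exponent guaranteed by AGHQ is about $N/3$. The best exponent for points chosen in advance is about $2N/3$, and the best exponent overall is about $N$.

Several ingredients have precedents. Ogden (2015) interpolates the logarithm of an integrand relative to its Gaussian approximation, and Osborne et al. (2012) place likelihood evaluations sequentially. Completing a given set of nodes by orthogonality is the Kronrod–Patterson construction (Patterson, 1968). Applying a Gauss rule after straightening the exponent is numerical steepest descent (Huybrechs and Vandewalle, 2006; Deaño and Huybrechs, 2009). There the exponent is known, whereas here it must be learned from the budget. Our lower bounds use the null-space and Gaussian conditioning arguments of information-based complexity (Traub et al., 1988).

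## 2 Existing Result: Stochastic Upper Bound

### 2.1 Adaptive Quadrature in Bayesian Inference

Let the data $Y^{(n)}$ have distribution $\mathbb P_n^*$, and let $\pi(\theta,Y^{(n)})$ be the product of a likelihood and a prior density on $\Theta\subseteq\mathbb R^k$. The target is $\pi(Y^{(n)})=\int_\Theta\pi(\theta,Y^{(n)})\,d\theta$. Write $\ell_n^\pi(\theta)=\log\pi(\theta,Y^{(n)})$, let $\hat\theta_n$ be its maximizer, and put $\hat H_n=-\partial^2\ell^\pi_n(\hat\theta_n)$. The Laplace approximation, and the relative error of a general approximation $\tilde\pi$, are
$$
\tilde\pi_{\rm LA}=(2\pi)^{k/2}|\hat H_n|^{-1/2}\pi(\hat\theta_n,Y^{(n)}),\qquad
\mathrm E_{\rm rel}=\Big|\frac{\pi(Y^{(n)})}{\tilde\pi}-1\Big|.
$$
Adaptive quadrature applies a fixed rule after centring at $\hat\theta_n$ and standardizing by $\hat H_n$. Assumptions 1–5 are recalled in Appendix A, where $m$ is the number of controlled derivatives.

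**Theorem 2.1** (Bilodeau, Stringer and Tang, 2024). *Suppose Assumptions 1–5 hold with $m\ge\max(4,2q)$. For adaptive quadrature based on a symmetric rule that is exact for Gaussian moments up to degree $2q-1$, there is $C>0$ such that*
$$
\lim_{n\to\infty}\mathbb P_n^*\big(\mathrm E_{\rm rel}\le Cn^{-\lfloor(q+2)/3\rfloor}\big)=1 .
$$

### 2.2 General Methods with a Fixed Budget

A *method with $N$ evaluations* receives $n$, $\hat\theta_n$ and $\hat H_n$. It selects $\theta_1,\dots,\theta_N\in\Theta$ in turn, and after each choice observes $\ell_n^\pi(\theta_i)-\ell_n^\pi(\hat\theta_n)$. It then reports $\tilde\pi=\rho\,\tilde\pi_{\rm LA}$ for some $\rho>0$. The points and $\rho$ may be any measurable functions of what has been observed and of an independent random seed. The method is *non-sequential* if it chooses all its points before observing any value.

Thus the model, covariates and responses are accessed only through the log-posterior. We use differences because a likelihood is defined only up to a constant factor. Adaptive quadrature and importance sampling from the Laplace Gaussian are both examples.

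We say that $n^{-\gamma}$ is *attained* with $N$ evaluations if a single method satisfies
$$
\lim_{n\to\infty}\mathbb P_n^*(\mathrm E_{\rm rel}\le Cn^{-\gamma})=1
$$
in every problem obeying Assumptions 1–5 with the stated $m$. The constant $C$ may depend on the problem.

## 3 Optimal Stochastic Rates

### 3.1 Model for the Lower Bounds: Poisson Regression with Uniform Prior

Fix $J\ge3$ and let $\mathcal A=\{\alpha\in\mathbb N_0^k:|\alpha|\le J\}$ be the set of covariate values, where $|\alpha|=\sum_j\alpha_j$. For exposures $a\in[1,2]^{\mathcal A}$, consider independent counts
$$
Y_{i\alpha}\mid\theta\sim\mathrm{Pois}(a_\alpha e^{\alpha\cdot\theta}),\quad i\le n,\ \alpha\in\mathcal A,\qquad \theta\sim\mathrm{Unif}[-1,1]^k. \tag{3.1}
$$
Let $\mathbb P_n^a$ be the law of the data at $\theta=0$.

**Proposition 3.1.** *For every $a$ and $m$, model (3.1) satisfies Assumptions 1–5 under $\mathbb P^a_n$.*

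We say that $n^{-\gamma}$ is *unimprovable* with $N$ evaluations if, for some $J$,
$$
\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\text{methods}}\ \int_{[1,2]^{\mathcal A}}\mathbb P_n^a\big(\mathrm E_{\rm rel}\le\tau n^{-\gamma}\big)\,da=0. \tag{3.2}
$$
By Fatou's lemma, each method can then have $\mathrm E_{\rm rel}=o_p(n^{-\gamma})$ only on a Lebesgue-null set of exposures. A rate that is both attained and unimprovable is *optimal*.

### 3.2 Any Dimension: Improving on the Laplace Approximation

**Theorem 3.2.** *Let $k\ge1$. If $N\le\binom{k+2}{3}$, then $n^{-1}$ is unimprovable. If $N=\binom{k+2}{3}+1$ and $m\ge6$, then $n^{-2}$ is attained.*

For example, with ten parameters no use of 220 further evaluations improves on the Laplace rate, while 221 evaluations square it.

### 3.3 One Dimension: Every Budget

**Theorem 3.3.** *Let $k=1$, $N\ge1$ and $m\ge2N+3$. The optimal rate with $N$ evaluations is $n^{-\gamma_N}$, where*
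$$
\gamma_N=\begin{cases}N,& N\text{ odd},\\ N+\tfrac12,& N\text{ even}.\end{cases}
$$

When $q$ is odd the mode is one of the AGHQ nodes, so $N=q-1$. The exponents compare as follows.

| Points, including the mode | 1 | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|---|
| AGHQ (Theorem 2.1) | 1 | 1 | 2 | 3 | 3 | 4 |
| Optimal | 1 | 5/2 | 9/2 | 13/2 | 17/2 | 21/2 |

We now describe the optimal method. Write $N=L+p$ with $L$ even and $p\in\{0,1\}$. Let $P$ be the monic orthogonal polynomial of degree $L$ for the weight $z^4e^{-z^2/2}$, with zeros $\zeta_1,\dots,\zeta_L$.

Work in the coordinate $\theta=\hat\theta_n+\hat H_n^{-1/2}z$. The *surrogate* for a set of evaluated points is the polynomial of least degree that equals $z^2/2+O(z^3)$ at the origin and matches $\ell^\pi_n(\hat\theta_n)-\ell^\pi_n(\theta)$ at those points. It defines a density proportional to $e^{-\text{surrogate}}$ on $|z|\le n^{1/10}$.

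1. If $p=1$, evaluate at a fixed pilot point $z_0\notin\{0,\zeta_1,\dots,\zeta_L\}$.
2. For $i=0,\dots,L-1$, let $\mathbb E_i$ be expectation under the surrogate density for all points evaluated so far. Find the monic polynomial $\Omega_i$ of degree $L$ that vanishes at $z_1,\dots,z_i$ and solves the linear equations
$$
\mathbb E_i\big[z^{3+j}\Omega_i(z)\big]=0,\qquad 0\le j<L-i. \tag{3.3}
$$
Evaluate at the zero $z_{i+1}$ of $\Omega_i$ that is closest to $\zeta_{i+1}$.
3. Using the surrogate for $z_1,\dots,z_L$, report $\rho=(2\pi)^{-1/2}\int_{|z|\le n^{1/10}}e^{-\text{surrogate}}\,dz$.

If a step of any of our methods is undefined or gives $\rho\le0$, the method reports $\rho=1$.

Each evaluation uses up one free node, but makes the surrogate more accurate by a factor $n^{-1/2}$. The equations in (3.3) that need the most accuracy are those with small $j$, and these are the ones kept longest.

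**Remark 3.4.** For $N=2$ there is a closed form. Let
$$
d(z)=z^{-3}\big\{\ell_n^\pi(\hat\theta_n)-\ell^\pi_n(\hat\theta_n+\hat H_n^{-1/2}z)-z^2/2\big\}.
$$
Evaluate at $z_1=\sqrt5$ and then at $z_2=-\sqrt5-10\,d(z_1)$. Let $A+Bz$ be the line through the two points $(z_i,d(z_i))$. Then
$$
\rho=1-3B+\tfrac{15}{2}A^2+\tfrac{105}{2}B^2-\tfrac{945}{2}A^2B+\tfrac{3465}{8}A^4
$$
attains $n^{-5/2}$.

Sequential placement is essential for the growth of $\gamma_N$.

**Proposition 3.5.** *Let $k=1$, $N\ge1$ and $m\ge 2N+3$. Among non-sequential methods, $n^{-2N/3}$ is attained and $n^{-(2N+4)/3}$ is unimprovable.*

### 3.4 Any Dimension: Higher Rates

Let $D_r=\binom{k+r+2}{k}-\binom{k+2}{2}$ be the number of monomials in $k$ variables with degree between $3$ and $r+2$.

**Theorem 3.6.** *Let $k,r\ge1$ be integers. If $N<D_r$, then $n^{-r}$ is unimprovable. If $m\ge2r+2$ and*
$$
N\ge D_{r-1}+\min\{(r+1)^k,(2k+1)^r\},
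$$
*then $n^{-r}$ is attained. Consequently, the least budget that gives $\mathrm E_{\rm rel}=o_p(n^{-r})$ in all sufficiently smooth regular problems lies between $D_r$ and $D_r+(2k+1)^{r+1}$. For fixed $r$ it equals*
$$
\frac{k^{r+2}}{(r+2)!}\{1+O(1/k)\}.
$$

To guarantee $n^{-r}$, Theorem 2.1 needs $q=3r-2$. Any such rule has at least $\binom{k+3r-3}{k}\asymp k^{3r-3}$ nodes (Stroud, 1971), compared with order $k^{r+1}$ here. Theorems 3.2 and 3.6 also show that $n^{-2}$ is optimal whenever $D_1<N<D_2$. For fixed $k$ and $N\to\infty$, the best exponent lies between $(1+1/k!)^{-1/k}N^{1/k}$ and $(k!N)^{1/k}$, up to factors $1+o(1)$.

**Remark 3.7.** The lower bounds in Theorems 3.2 and 3.6 hold with the same proofs if an evaluation may return any one real linear functional of $\ell_n^\pi-\ell_n^\pi(\hat\theta_n)$, such as a partial derivative. For $k\ge2$ we do not determine the exponent at every budget. All results assume exact arithmetic, and the constants depend on $k$ and $N$. The method in Theorem 3.2 uses very small steps, whereas those in Theorems 3.3 and 3.6 evaluate on the scale of the posterior.

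### 3.5 Marginal Likelihood

Consider a marginal likelihood $\int\pi(Y^{(n)}\mid U;\theta)\pi(U)\,dU$ at a fixed $\theta$. The results above apply with the latent variable $U$ as the variable of integration. In particular, Theorem 3.3 covers the integral over a scalar random effect in a group of size $n$.

## A Regularity Conditions

We use the conditions of Bilodeau, Tang and Stringer (2023). Let $\ell_n$ be the log-likelihood. There are a ball $\mathcal B\subseteq\Theta$, with centre $\theta^*$ and radius $\delta$, and positive constants for which the following hold. The first three are required with probability tending to one.

**Assumption 1.** All derivatives of $\ell_n^\pi$ of order at most $m$ are bounded by $nM$ on $\mathcal B$.

**Assumption 2.** On $\mathcal B$, the eigenvalues of $-\partial^2\ell_n^\pi$ lie in $[n\underline\eta,n\overline\eta]$.

**Assumption 3.** Outside $\mathcal B$, $\ell_n(\theta)-\ell_n(\theta^*)\le-nc_0$.

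**Assumption 4.** $\hat\theta_n-\theta^*=O_p(n^{-1/2})$.

**Assumption 5.** On $\mathcal B$, the prior density lies in $[c_1,c_2]$.

Throughout the proofs, $\varepsilon=n^{-1/2}$, $n$ is large, and $Z$ is standard Gaussian. The norm $\|f\|$ of a polynomial is the Euclidean norm of its coefficients, and $O(\cdot)$ statements about polynomials refer to this norm.

## B Proofs of the Upper Bounds

### B.1 Standardized Model

With probability tending to one, the bounds in Assumptions 1–3 hold and $|\hat\theta_n-\theta^*|\le\delta/2$. We work on this event, where all constants below are non-random. Define
$$
h(x)=n^{-1}\big\{\ell_n^\pi(\hat\theta_n)-\ell_n^\pi(\hat\theta_n+\sqrt n\,\hat H_n^{-1/2}x)\big\}.
$$
On a fixed ball around zero, $h$ has bounded derivatives up to order $m$. It is also *admissible*, meaning that $\big|h(x)-|x|^2/2\big|\le C|x|^3$ there. For admissible $g$, put
$$
I(g)=(2\pi)^{-k/2}\int_{|z|\le n^{1/10}}e^{-ng(\varepsilon z)}\,dz,
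$$
and let $\mathbb E_g$ be expectation under the density proportional to this truncated integrand.

**Lemma B.1.** *We have $\pi(Y^{(n)})/\tilde\pi_{\rm LA}=I(h)+O(e^{-cn^{1/5}})$. Every admissible $g$ satisfies $I(g)=1+O(\varepsilon)$ and $\mathbb E_gz^\beta=\mathbb EZ^\beta+O(\varepsilon)$ for each fixed multi-index $\beta$. If in addition $\Delta(z)=n(h-g)(\varepsilon z)$ satisfies $|\Delta(z)|\le C\varepsilon^s(1+|z|)^C$ for $|z|\le n^{1/10}$, then*
$$
I(h)=I(g)\{1-\mathbb E_g\Delta\}+O(\varepsilon^{2s}),\qquad \mathbb E_hz^\beta-\mathbb E_gz^\beta=O(\varepsilon^s).
$$

*Proof.* The ratio $\pi(Y^{(n)})/\tilde\pi_{\rm LA}$ is the integral defining $I(h)$ without truncation. For parameters in $\mathcal B$, Assumption 2 gives $nh(\varepsilon z)\ge c|z|^2$, which bounds the contribution from $|z|>n^{1/10}$. Parameters outside $\mathcal B$ contribute at most $|\hat H_n|^{1/2}e^{-nc_0}/c_1$, because the prior has mass one and $\pi(\hat\theta_n,Y^{(n)})\ge c_1e^{\ell_n(\theta^*)}$.

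For $|z|\le n^{1/10}$ we have
$$
\big|ng(\varepsilon z)-|z|^2/2\big|\le C\varepsilon|z|^3\le Cn^{-1/5}.
$$
Hence $e^{-ng(\varepsilon z)}=e^{-|z|^2/2}\{1+O(\varepsilon|z|^3)\}$, which proves the second claim. The same bound shows that $\Delta$ is bounded. The last claims follow by integrating $e^{-\Delta}=1-\Delta+O(\Delta^2)$ and $e^{-\Delta}=1+O(|\Delta|)$. ∎

It therefore suffices to approximate $I(h)$.

### B.2 Orthogonal Polynomials

Let $P_j$ be the monic orthogonal polynomials for $\langle f,g\rangle=\mathbb E[Z^4f(Z)g(Z)]$. Each $P_j$ has the parity of $j$ and has simple real zeros. Consecutive polynomials have no common zero, and $P_j=zP_{j-1}-\beta_jP_{j-2}$ with $\beta_j>0$ (Szegő, 1975, Chapter 3). Put $\Lambda(f)=\mathbb E[Z^3f(Z)]$.

**Lemma B.2.** *Let $L\ge2$ be even, and let $P=P_L$ have zeros $\zeta_1,\dots,\zeta_L$.*

*(a) $\Lambda(z^jP)=0$ for $0\le j\le L$.*

*(b) The matrix $(\Lambda(z^{i+j}))_{0\le i,j<L}$ is invertible, and its inverse has zero diagonal.*

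*(c) For $0\le i<L$ and $\omega_i=\prod_{s\le i}(z-\zeta_s)$, the matrix $(\Lambda(z^{j+l}\omega_i))_{0\le j,l<L-i}$ is invertible.*

*(d) Let $Q$ be the polynomial of degree less than $L$ with $\Lambda(z^jQ)=\Lambda(z^{j+3}P)$ for $0\le j<L$. Then $Q$ and $P$ have no common zero.*

*Proof.* (a) For even $j$ the integrand is odd. For odd $j$, $\Lambda(z^jP)=\langle z^{j-1},P\rangle=0$.

(b) List the even indices first. The matrix becomes $\begin{pmatrix}0&G\\G&0\end{pmatrix}$, where $G=(\langle z^{2i},z^{2j}\rangle)_{0\le i,j<L/2}$ is positive definite.

(c) Division by $P$ and (a) give weights $\lambda_s$ such that $\Lambda(f)=\sum_s\lambda_sf(\zeta_s)$ whenever $\deg f\le2L$. No $\lambda_s$ is zero, since the matrix in (b) has rank $L$. The matrix in (c) equals $V^{\mathsf T}\operatorname{diag}\{\lambda_s\omega_i(\zeta_s)\}_{s>i}V$, where $V$ is the Vandermonde matrix of $\zeta_{i+1},\dots,\zeta_L$. It is therefore invertible.

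(d) By (b), $Q$ is unique. We claim that $Q=czP_{L-2}$ with $c=\langle P,P\rangle/\langle P_{L-2},P_{L-2}\rangle$. For this choice the equations read $c\langle z^j,P_{L-2}\rangle=\langle z^{j+2},P\rangle$. Both sides vanish for $j<L-2$ by orthogonality, and for $j=L-1$ by parity. They agree for $j=L-2$.

Finally, $P(0)\ne0$ because $P$ is even with simple zeros. By the recurrence, a nonzero common zero of $P_L$ and $P_{L-2}$ would be a zero of $P_{L-1}$, which is impossible. ∎

### B.3 Proof of the Upper Bound in Theorem 3.2

Let $T_j$ be the homogeneous term of degree $j$ in the Taylor expansion of $h$. Expand $h$ to degree five and then expand the exponential. The terms of order $\varepsilon$ and $\varepsilon^3$ are odd in $z$, so
$$
I(h)=1+n^{-1}\big\{\tfrac12\mathbb ET_3(Z)^2-\mathbb ET_4(Z)\big\}+O(n^{-2}). \tag{B.1}
$$

Let $\xi_1,\dots,\xi_D$ list the vectors $e_i$, $e_i\pm e_j$ for $i<j$, and $e_i+e_j+e_l$ for $i<j<l$. Then $D=\binom{k+2}{3}$. The values of a cubic form at these three groups determine, in turn, the coefficients of its monomials in one, two and three variables.

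Choose $\xi_0$ at which none of the $D$ corresponding Lagrange basis forms vanishes. This gives numbers $c_0,\dots,c_D$, all nonzero, such that $\sum_{i=0}^Dc_iT(\xi_i)=0$ for every cubic form $T$.

For a quartic form $T$, comparison of coefficients gives
$$
\mathbb ET(Z)=(4-k)\sum_iT(e_i)+\tfrac12\sum_{i<j}\{T(e_i+e_j)+T(e_i-e_j)\}=:\sum_{i=0}^D\lambda_iT(\xi_i).
$$
Put $s_i=\lambda_i/(nc_i)$ if $\lambda_i\neq0$, and $s_i=n^{-2}$ otherwise. Evaluating at the $D+1$ points $s_i\xi_i$ yields
$$
y_i=s_i^{-3}\big\{h(s_i\xi_i)-s_i^2|\xi_i|^2/2\big\}=T_3(\xi_i)+s_iT_4(\xi_i)+O(n^{-2}).
$$
The values $y_1,\dots,y_D$ determine $T_3$ up to $O(n^{-1})$. Moreover, $n\sum_ic_iy_i=\mathbb ET_4(Z)+O(n^{-1})$. Substituting these estimates in (B.1) gives $I(h)$ up to $O(n^{-2})$. ∎

### B.4 Proof of the Upper Bound in Theorem 3.3

The surrogate for a bounded set $\mathcal Z$ of distinct nonzero points is $ng(\varepsilon z)$, where $g$ is the Hermite interpolant of $h$ at the nodes $X=(0,0,0,\varepsilon\mathcal Z)$. Divided differences of $h$ of order at most $m$ are bounded. Hence $g$ has bounded coefficients and is admissible. Newton's remainder formula gives
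$$
n(h-g)(\varepsilon z)=\varepsilon^{|\mathcal Z|+1}\,h[X,\varepsilon z]\,z^3\prod_{y\in\mathcal Z}(z-y). \tag{B.2}
$$
At step $i$ there are $i+p$ evaluated points. By Lemma B.1, for each fixed $j$,
$$
\mathbb E_iz^j=\mathbb E_hz^j+O(\varepsilon^{i+p+1}). \tag{B.3}
$$

*The nodes.* Suppose $L\ge2$. We show by induction that each $\Omega_i$ is well defined and that
$$
\Omega_0=P+O(\varepsilon),\qquad \Omega_i-\Omega_{i-1}=O(\varepsilon^{i+p})\quad(1\le i<L). \tag{B.4}
$$
The claim for $\Omega_0$ follows from Lemma B.1 and Lemma B.2(a,b).

Suppose the claim holds up to $i-1$. Since $P$ has simple real zeros, the points $z_s$ with $1\le s\le i$ are real and satisfy $z_s=\zeta_s+O(\varepsilon)$. The polynomial $\Omega_{i-1}$ vanishes at all of them. So any candidate for $\Omega_i$ has the form
$$
\Omega_{i-1}+R(z)\prod_{s=1}^i(z-z_s),\qquad \deg R<L-i.
$$
Equations (3.3) form a linear system for $R$. Its matrix is within $O(\varepsilon)$ of the invertible matrix in Lemma B.2(c). Its right side has entries $-\mathbb E_i[z^{3+j}\Omega_{i-1}]$. These vanish when $\mathbb E_i$ is replaced by $\mathbb E_{i-1}$, so they are $O(\varepsilon^{i+p})$ by (B.3). This proves (B.4).

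*Approximate orthogonality.* Let $g$ be the final interpolant, and put $\Omega=\prod_{s=1}^L(z-z_s)$. When $L\ge2$ we have $\Omega=\Omega_{L-1}$. We claim that
$$
\mathbb E_g[z^{3+j}\Omega]=O(\varepsilon^{N-j}),\qquad0\le j<N. \tag{B.5}
$$
For $j<L$, take $i=L-1-j$, so that $\mathbb E_i[z^{3+j}\Omega_i]=0$. By (B.3) and (B.4), replacing $\mathbb E_i$ by $\mathbb E_h$ and $\Omega_i$ by $\Omega$ costs $O(\varepsilon^{i+p+1})=O(\varepsilon^{N-j})$. Replacing $\mathbb E_h$ by $\mathbb E_g$ costs $O(\varepsilon^{L+1})$, and $L+1\ge N$.

The only remaining case is $j=L$ and $p=1$. There $\Omega=P+O(\varepsilon)$ and $z^{3+L}P$ is odd, so the expectation is $O(\varepsilon)$. This also covers $L=0$.

*The error.* Newton's formula with $N$ further nodes at zero gives
$$
h[X,x]=\sum_{j<N}d_jx^j+O(|x|^N),
$$
with bounded $d_j$. This uses $L+3+N\le m$ derivatives. By (B.2) and Lemma B.1 with $s=L+1$,
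$$
\frac{I(h)}{I(g)}-1=-\varepsilon^{L+1}\sum_{j<N}d_j\varepsilon^j\,\mathbb E_g[z^{3+j}\Omega]+O(\varepsilon^{L+1+N}). \tag{B.6}
$$
The second-order term $O(\varepsilon^{2L+2})$ has been absorbed, since $N\le L+1$. By (B.5) the whole expression is $O(\varepsilon^{L+1+N})$, and $(L+1+N)/2=\gamma_N$. ∎

To verify Remark 3.4, put $d=d(z_1)=O(\varepsilon)$. Up to $O(\varepsilon^2)$, the third, fourth and fifth moments under $\mathbb E_g$ are $-15d$, $3$ and $-105d$. Thus
$$
\mathbb E_g[z^3\Omega]=-105d-3(z_1+z_2)-15d\,z_1z_2+O(\varepsilon^2)=O(\varepsilon^2).
$$
Also $\Omega=z^2-5+O(\varepsilon)$, so $\mathbb E_g[z^4\Omega]=O(\varepsilon)$ and (B.5) holds. Since $A=O(\varepsilon)$ and $B=O(\varepsilon^2)$, expanding $e^{-Az^3-Bz^4}$ shows that the stated $\rho$ is $I(g)+O(n^{-3})$.

### B.5 Proof of the Upper Bound in Proposition 3.5

Evaluate at $z_s=\zeta_s$ for $s\le L$, and report $I(g)$. Then (B.6) holds with $\Omega=P$.

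We have $ng(\varepsilon z)-z^2/2=\sum_{l\ge1}g_l\varepsilon^lz^{l+2}$, a finite sum with bounded $g_l$. In the expansion of the exponential of minus this sum, the coefficient of $\varepsilon^i$ is a polynomial of degree at most $3i$. On $|z|\le n^{1/10}$, each remainder is bounded by the next power of $\varepsilon$ times a polynomial in $|z|$.

By Lemma B.2(a), or by parity if $L=0$, the Gaussian integral of that coefficient against $z^{3+j}P$ vanishes when $j+3i\le L$. In particular, it vanishes when $i+j\le L/3$. Hence
$$
\varepsilon^j\,\mathbb E_g[z^{3+j}P]=O(\varepsilon^{\lfloor L/3\rfloor+1}).
$$
The error in (B.6) is therefore $O(\varepsilon^{L+2+\lfloor L/3\rfloor})$. This is $O(n^{-2(L+1)/3})$, and $L+1\ge N$. ∎

### B.6 Proof of the Upper Bound in Theorem 3.6

*A Gaussian rule.* We need nodes $\xi_l$ and real weights $\lambda_l$ such that $\sum_l\lambda_lf(\xi_l)=\mathbb Ef(Z)$ whenever $\deg f\le2r+1$. The product Gauss–Hermite rule has $(r+1)^k$ nodes.

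Alternatively, use the set $\{\xi\in\mathbb Z^k:\|\xi\|_1\le r\}$, which has at most $(2k+1)^r$ points (cf. Genz, 1986). Averaging $f$ over coordinate sign changes preserves its mean and gives a polynomial of degree at most $r$ in $z_1^2,\dots,z_k^2$. This polynomial is determined by its values at the nonnegative points of the set, because the basis $\prod_i\prod_{0\le j<\beta_i}(z_i^2-j^2)$, $|\beta|\le r$, is triangular on those points. So suitable weights exist.

*First stage.* Let $\mathcal P$ be the span of the monomials of degrees $3,\dots,r+1$. Fix $D_{r-1}$ points at which interpolation from $\mathcal P$ is unique. Evaluate $h$ at these points multiplied by $\varepsilon$, and let $g\in|x|^2/2+\mathcal P$ match the values.

Let $h_{r+1}$ be the Taylor polynomial of $h$ of degree $r+1$. The polynomial $z\mapsto(g-h_{r+1})(\varepsilon z)$ lies in $\mathcal P$ and is $O(\varepsilon^{r+2})$ at the fixed points, so its coefficients are $O(\varepsilon^{r+2})$. Thus $g$ has bounded coefficients, and Lemma B.1 applies with $s=r$:
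$$
I(h)=I(g)-n\Big(\frac n{2\pi}\Big)^{k/2}\int_{|x|\le n^{-2/5}}(h-g)(x)\,e^{-ng(x)}\,dx+O(n^{-r}). \tag{B.7}
$$

*Second stage.* Write $g(x)=\tfrac12x^{\mathsf T}A(x)x$, where $A(x)=2\int_0^1(1-s)\,\partial^2g(sx)\,ds$ and $A(0)$ is the identity. By the inverse function theorem, $x\mapsto A(x)^{1/2}x$ has an inverse $S$ on a fixed ball, with uniformly bounded derivatives of each order. The map $S$ is known after the first stage, and $g(S(y))=|y|^2/2$.

Substitute $x=S(y)$ in (B.7). The integrand becomes $G(y)e^{-n|y|^2/2}$, where
$$
G(y)=(h-g)(S(y))\det\partial S(y).
$$
The new domain lies between the balls of radii $n^{-2/5}/2$ and $2n^{-2/5}$, and $G$ has bounded derivatives up to order $2r+2$. Expanding $G$ to degree $2r+1$ and using exactness of the rule gives
$$
I(h)=I(g)-n\sum_l\lambda_lG(\varepsilon\xi_l)+O(n\varepsilon^{2r+2})+O(n^{-r}).
$$
Each value of $G$ costs one evaluation, and $n\varepsilon^{2r+2}=n^{-r}$.

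The last assertion of the theorem follows from this bound at $r+1$, the lower bound at $r$, and $D_r=k^{r+2}/(r+2)!+O(k^{r+1})$. ∎

## C Proofs of the Lower Bounds

Constants in this appendix depend only on $k$, $J$ and $N$, and never on the method. By conditioning on the random seed, we may therefore assume that the method is deterministic.

### C.1 Proof of Proposition 3.1

Put $t=n^{-1}\sum_{i,\alpha}\alpha Y_{i\alpha}$ and $\Psi_a(\theta)=\sum_\alpha a_\alpha e^{\alpha\cdot\theta}$. Then $\ell_n(\theta)/n$ equals $t\cdot\theta-\Psi_a(\theta)$ plus a term free of $\theta$, which converges by the law of large numbers.

On $[-1,1]^k$, the derivatives of $\Psi_a$ of each order are bounded. The terms $\alpha=e_i$ alone make the eigenvalues of $\partial^2\Psi_a$ at least $e^{-1}$. Also $t-\nabla\Psi_a(0)=O_p(n^{-1/2})$, uniformly in $a$.

Take $\theta^*=0$ and $\delta=1/2$. Assumptions 1, 2 and 5 follow at once. Strong concavity gives $|\hat\theta_n|\le e|t-\nabla\Psi_a(0)|$, which is Assumption 4. It also gives the bound in Assumption 3 on the sphere $|\theta|=1/2$, and concavity extends that bound outward. ∎

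### C.2 Reparameterized Model

The event $\hat\theta_n\in[-1/2,1/2]^k$ has probability tending to one, uniformly in $a$, and we restrict to it. On this event $t=\nabla\Psi_a(\hat\theta_n)$. With $w_i=e^{x_i}-1$, write
$$
\Psi_a(\hat\theta_n+x)=\sum_{|\alpha|\le J}b_\alpha w^\alpha,\qquad\text{so that } b_{e_i}=t_i .
$$
Call $(t,\hat\theta_n,(b_\alpha)_{|\alpha|\le2})$ the *configuration*. It determines $\hat H_n$, and we reveal all of it to the method.

What remains unknown is the polynomial $b(w)=\sum_{3\le|\alpha|\le J}b_\alpha w^\alpha$. Given the configuration, $a$ is an affine function of $b$. The polynomials $b$ for which $a\in[1,2]^{\mathcal A}$ thus form a convex set $K$, and these sets are uniformly bounded. We have
$$
\ell_n^\pi(\hat\theta_n)-\ell_n^\pi(\hat\theta_n+x)=n\{u(x)+b(w)\},\qquad u(x)=t\cdot(w-x)+\sum_{|\alpha|=2}b_\alpha w^\alpha .
$$
So an evaluation reveals $b(w)$ at one bounded point $w$. This is a linear measurement of $b$.

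Let $F(b)=\log\{\pi(Y^{(n)})/\tilde\pi_{\rm LA}\}$, and let $\mathbb E_b$ denote posterior expectation. In the direction of a polynomial $v$,
$$
\partial_vF=-n\,\mathbb E_bv(w),\qquad\partial_v^2F=n^2\operatorname{Var}_bv(w). \tag{C.1}
$$
In particular, $F$ is convex. Let $\hat F=\log\rho$ be the output of the method, and define
$$
S_\eta=\{b\in K:|F(b)-\hat F|\le2\eta\}.
$$
We write $|S|$ for the Lebesgue measure of a set $S$.

**Lemma C.1.** *For $\eta\le1/2$,*
$$
\int\mathbb P_n^a(\mathrm E_{\rm rel}\le\eta)\,da\le o(1)+C\sup|S_\eta|,
$$
*where the supremum is over configurations and the $o(1)$ does not depend on the method.*

*Proof.* The inequality $\mathrm E_{\rm rel}\le\eta$ implies $b\in S_\eta$, an event that depends only on $(a,t)$. The statistic $t$ lies in a bounded part of $n^{-1}\mathbb Z^k$, so it has $O(n^k)$ possible values.

Fix $a$ and one such value, with corresponding mode $\hat\theta_n$. Under the parameter $\hat\theta_n$, this value has probability at most $Cn^{-k/2}$. To see this, condition on all cells except $\alpha=e_1,\dots,e_k$. The totals in those cells are independent Poisson variables with means at least $n/2$.

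Changing the parameter from $\hat\theta_n$ to zero multiplies this probability by
$$
\exp\big[-n\{t\cdot\hat\theta_n-\Psi_a(\hat\theta_n)+\Psi_a(0)\}\big]\le e^{-cn|\hat\theta_n|^2}.
$$
For fixed $t$, the vector $a$ is a smooth function of $(\hat\theta_n,(b_\alpha)_{|\alpha|\ne1})$. These variables have the same dimension as $a$ and range over a bounded set, on which the Jacobian is uniformly bounded. Changing variables bounds the integral, on our event, by
$$
\sum_tCn^{-k/2}\Big(\int e^{-cn|\theta|^2}d\theta\Big)\sup|S_\eta|\le C\sup|S_\eta|.\qquad∎
$$

**Lemma C.2.** *Let $v$ be a nonzero direction with $\|v\|\le C$, chosen measurably from the observed values, that vanishes at every evaluated point. For any $\lambda>0$,*

*(a) $\big|S_\eta\cap\{b:|\partial_vF(b)|\ge\lambda\}\big|\le C\eta/\lambda$;*

*(b) $\big|S_\eta\cap\{b:\inf_K\partial_v^2F\ge\lambda\}\big|\le C\sqrt{\eta/\lambda}$.*

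*Proof.* Lebesgue measure on $K$ is at most a constant times standard Gaussian measure, so let $b$ be standard Gaussian. Given the observed values, the projection of $b$ onto the common null space of the measurements is standard Gaussian on that space. This follows by induction, since each measurement is fixed once the earlier values are given.

Condition also on the component of $b$ orthogonal to $v$. Then $b$ has a bounded density on a line parallel to $v$, and $\hat F$ is constant. It remains to bound lengths on this line.

By convexity, the sets where $\partial_vF\ge\lambda$ and where $\partial_vF\le-\lambda$ are intervals. On each, $F$ stays within $2\eta$ of $\hat F$ for a length of at most $C\eta/\lambda$. This proves (a).

In case (b), the line meets $K$ in an interval. The part of it where $|\partial_vF|<\sqrt{\eta\lambda}$ has length at most $C\sqrt{\eta/\lambda}$. The argument for (a) bounds the rest. ∎

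We also need posterior moments. The functions $\Psi_a$ are uniformly smooth and strongly convex. As in Lemma B.1, we may restrict to $|x|\le n^{-2/5}$ at exponentially small cost and then expand. Uniformly in the configuration and in $b\in K$, this gives
$$
\mathbb E_b(\sqrt n\,w)^\beta=\mathbb E(\Sigma^{1/2}Z)^\beta+O(\varepsilon),\qquad\Sigma=n\hat H_n^{-1}. \tag{C.2}
$$
The eigenvalues of $\Sigma$ are bounded away from zero and infinity. Hence the covariance matrix of the nonconstant monomials in $\sqrt n\,w$ of degree at most $J$ is uniformly positive definite. By (C.1), every direction $v=\sum_\alpha v_\alpha w^\alpha$ satisfies
$$
\inf_K\partial_v^2F\ge c\,n^2\sum_\alpha v_\alpha^2\,n^{-|\alpha|}. \tag{C.3}
$$

### C.3 Proof of the Lower Bounds in Theorems 3.2 and 3.6

For Theorem 3.6, take $J=r+2$, so that $b$ has $D_r>N$ coefficients. Some $v$ with $\|v\|=1$ vanishes at all evaluated points, and it can be chosen measurably by Gram–Schmidt. By (C.3), $\inf_K\partial_v^2F\ge cn^{-r}$. Lemma C.2(b) gives $|S_{\tau n^{-r}}|\le C\sqrt\tau$, and Lemma C.1 gives (3.2).

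For Theorem 3.2, take $J=4$. The polynomials $v=f+\beta w_1^4$, with $f$ a cubic form, make up a space of dimension $\binom{k+2}3+1>N$. Choose such a $v$, with $\|v\|=1$, that vanishes at all evaluated points. By (C.2),
$$
|\mathbb E_bf(w)|\le C\|f\|n^{-2},\qquad\mathbb E_bw_1^4\ge cn^{-2}.
$$
Hence there is a constant $c'>0$ such that $\|f\|\le c'$ implies $|\partial_vF|\ge c/n$ throughout $K$. If instead $\|f\|>c'$, then (C.3) gives $\inf_K\partial_v^2F\ge c/n$. The two parts of Lemma C.2 yield $|S_{\tau/n}|\le C(\tau+\sqrt\tau)$, and Lemma C.1 finishes the proof. ∎

### C.4 Proof of the Lower Bound in Theorem 3.3

Take $J=2N+3$. Put $\sigma=\hat H_n^{-1/2}\asymp\varepsilon$, $\kappa=\hat H_n/n\asymp1$ and $z=w/\sigma$.

We have $u=\kappa w^2/2-tw^3/3+O(w^4)$ and $dx=dw/(1+w)$. So for $|x|\le n^{-2/5}$, the posterior density of $z$ is proportional to
$$
e^{-z^2/2}\big\{1-\sigma z-\sigma\kappa^{-1}(b_3-t/3)z^3+O\big(\sigma^2(1+z^6)\big)\big\}.
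$$
It follows that
$$
\mathbb E_bz^l=\mathbb EZ^l+\sigma\nu_l-\sigma\kappa^{-1}b_3\,\mathbb EZ^{l+3}+O(\sigma^2), \tag{C.4}
$$
where the $\nu_l$ are bounded and do not depend on $b$.

Let $w_i=\sigma z_i$, $i\le N$, be the evaluated points, and put $\Omega(z)=\prod_i(z-z_i)$. We do not assume that the $z_i$ are bounded or distinct. For $0\le j\le N$, the directions
$$
v_j(w)=w^{3+j}\prod_i(w-w_i)
$$
have bounded norm and vanish at every evaluated point. By (C.1),
$$
|\partial_{v_j}F|=\kappa^{-1}\sigma^{N+1+j}|\mu_j|,\qquad\mu_j=\mathbb E_b[z^{3+j}\Omega(z)]. \tag{C.5}
$$

*Odd $N$.* Let $\mathsf M=(\mathbb E_bz^{3+i+j})_{0\le i,j\le N}$. By (C.4) and Lemma B.2(b) with $L=N+1$, the inverse of $\mathsf M$ is bounded and $(\mathsf M^{-1})_{NN}=O(\sigma)$. The coefficient vector of $\Omega$ is $\mathsf M^{-1}\mu$. Since $\Omega$ is monic,
$$
1=\sum_{j=0}^N(\mathsf M^{-1})_{Nj}\,\mu_j\le C\Big(\max_{j<N}|\mu_j|+\sigma|\mu_N|\Big).
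$$
Thus $\max_j\sigma^j|\mu_j|\ge c\sigma^{N-1}$. By (C.5), every $b\in K$ has $|\partial_{v_j}F(b)|\ge cn^{-N}$ for some $j$. Applying Lemma C.2(a) to each $v_j$ gives $|S_{\tau n^{-N}}|\le C\tau$.

*Even $N$.* Here the obstruction is that the first point is chosen without knowledge of $b_3$. Take $L=N$ in Lemma B.2, and let $\mathsf M=(\mathbb E_bz^{3+i+j})_{0\le i,j<N}$, which has a bounded inverse.

There is a unique monic $\Omega_b^*$ of degree $N$ with $\mathbb E_b[z^{3+j}\Omega_b^*]=0$ for $j<N$. Inserting (C.4) into these equations gives
$$
\Omega_b^*=P+\sigma R+\sigma\kappa^{-1}b_3\,Q+O(\sigma^2), \tag{C.6}
$$
where $Q$ is as in Lemma B.2(d) and $R$ is a bounded polynomial that does not depend on $b$.

The point $z_1$ depends only on the configuration. Put $W=(1+|z_1|)^N$, and for $0<s<1$ define
$$
K_s=\{b\in K:|\Omega_b^*(z_1)|\le s\sigma W\}.
$$
Since $P$ has degree $N$ and shares no zero with $Q$, we have $|P(z_1)|+|Q(z_1)|\ge2cW$. If $|P(z_1)|\ge cW$, then (C.6) shows that $K_s$ is empty for large $n$. Otherwise $|Q(z_1)|\ge cW$, and on $K_s$ the expansion (C.6) confines $b_3$ to an interval of length $C(s+\sigma)$. In both cases $|K_s|\le C(s+\sigma)$.

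Now let $b\in K\setminus K_s$. Because $\Omega(z_1)=0$, we have $\|\Omega-\Omega_b^*\|\ge cs\sigma$. The vector $(\mu_j)_{j<N}$ is $\mathsf M$ applied to the coefficients of $\Omega-\Omega_b^*$, so $\max_{j<N}|\mu_j|\ge cs\sigma$. By (C.5), some $j<N$ has $|\partial_{v_j}F(b)|\ge cs\sigma^{2N+1}$. Lemma C.2(a) now gives
$$
|S_{\tau n^{-N-1/2}}|\le C(s+\sigma+\tau/s),
$$
and we take $s=\sqrt\tau$.

For either parity, Lemma C.1 yields (3.2). ∎

### C.5 Proof of the Lower Bound in Proposition 3.5

Keep the notation of Section C.4. For a non-sequential method, $\Omega$ does not depend on $b$.

Since $\mathbb E[Z^4\Omega(Z)^2]\ge c\|\Omega\|^2$, some $l\in\{1,\dots,N+1\}$ has $|\mathbb E[Z^{3+l}\Omega(Z)]|\ge c\|\Omega\|$. By (C.4) and $\|\Omega\|\ge1$, it follows that $|\mathbb E_b[z^{3+l}\Omega]|\ge c$ throughout $K$.

Write $l=j+3i$ with $j\in\{0,1,2\}$, so that $i+j\le(N+5)/3$. Here we take $J=N+5$, so that $v_j$ is an allowed direction. Put $G(b)=e^{F(b)}\mu_j$, and note that $e^F\asymp1$ on $K$. Differentiating under the integral gives
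$$
\partial_{b_3}^{\,i}G=(-\sigma/\kappa)^i\,e^{F}\,\mathbb E_b[z^{3+l}\Omega],
$$
so $|\partial_{b_3}^{\,i}G|\ge c\sigma^i$ on $K$.

We use the following sublevel set estimate (Carbery et al., 1999). If $i\ge1$ and a smooth function satisfies $|f^{(i)}|\ge1$ on an interval, then $|f|\le s$ on a subset of length at most $C_is^{1/i}$. Apply it on lines in the $b_3$ direction. It shows that $|\mu_j|\ge s\sigma^i$ outside a subset of $K$ of measure at most $Cs^{1/i}$. If $i=0$, the exceptional set is empty for small $s$.

Outside the exceptional set, (C.5) gives
$$
|\partial_{v_j}F|\ge cs\,\sigma^{N+1+i+j}\ge cs\,n^{-(2N+4)/3}.
$$
By Lemma C.2(a),
$$
|S_{\tau n^{-(2N+4)/3}}|\le C\big(s^{1/\max(i,1)}+\tau/s\big).
$$
Take $s=\sqrt\tau$ and apply Lemma C.1. ∎
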